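\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Monotone, all other things being equal:\\
directed Efron--Stein inequalities for three classes\\ of dependent covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The monotonicity of a predictive model is usually encouraged, checked and repaired one covariate at a time. We ask whether this controls the distance to a globally monotone model when the covariates are dependent, and possibly zero-inflated or ordinal. Let $D(f)$ be the squared $L^2$ distance from $f$ to the monotone functions, and $D_i(f)$ its squared distance to the functions that are monotone in the $i$th covariate only. We prove $D(f)\le\kappa\sum_iD_i(f)$ for all square-integrable $f$ in three settings, where $\kappa$ depends on a single dependence parameter and not otherwise on the dimension or the margins. The first consists of arbitrary nondecreasing transforms of a latent vector whose log-density has a bounded Hessian and satisfies a curvature condition. It contains all nondegenerate Gaussian copulas, whose optimal constant we determine when the margins are continuous. The second consists of pairwise graphical models with features bounded by one and an interaction spectrum of width $\rho<1$. There $\kappa=1/(1-\rho)$, which is optimal over the class. The third consists of Markov chains with transition weights bounded above and below, with no weak-dependence condition. In these settings we deduce convergence rates for randomized coordinatewise isotonic regression that do not depend on the grid resolution, and a monotone repair of Weibull survival models on a bounded time window.
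\end{abstract}

\section{Introduction}

Engineers often know the direction in which a covariate acts long before they know the size of its effect. A vehicle that has been driven further should not be predicted to last longer. Knowledge of this kind concerns one covariate at a time, the others being held fixed, and so do the tools that exploit it. Networks are trained with one penalty per covariate \cite{gupta}. Fitted models are inspected through one-dimensional profiles. Multivariate isotonic regression is computed by repeated one-dimensional isotonic regressions \cite{DR}.

A function that is exactly monotone along every axis-parallel line is monotone. In practice, however, violations are only made small on average over the covariate distribution. The Weibull-tailored neural network (WTNN) of Rives, Lopez and Bousquet \cite{WTNN} is a case in point. Its interpretability rests on the monotonicity of survival in certain covariates, a penalty encourages this property, and the authors report a residual violation rate below $3\%$ in their simulations. The covariates of that study include distances and engine hours collected along the history of a vehicle. They can hardly be independent, and many of them have a large atom at zero. One would like to know whether a model with small coordinatewise defects under such a distribution is close to any monotone model.

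For independent covariates, positive answers go back to the observation that sorting along one axis does not damage monotonicity along another \cite{GGLRS}. Dimension reduction is available for all product distributions \cite{CDJS}, and sequential monotonization is known to improve estimators under the Lebesgue measure \cite{CFG}. Directed Poincar\'e inequalities have been proved for the uniform measure on the solid cube, in $L^1$ \cite{FP1} and $L^2$ \cite{FP2}, and on the discrete cube \cite{KMS,FFP}. Ferreira Pinto \cite[\S1.2.3]{FP2} points out that the usual tensorization argument, based on the law of total variance, does not seem to carry over to the directed setting. Under dependence the sorting argument fails as well, since a monotonization along one axis uses different weights on neighboring lines. For arbitrary distributions, testing monotonicity takes exponentially many queries \cite{HK}.

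The analogous question with \emph{constant} in place of \emph{monotone} is much better understood. It is answered by the Efron--Stein inequality \cite{ES} and its extensions to Gaussian vectors \cite{Amit}, strongly log-concave laws \cite{ALZ} and high-temperature Ising models \cite{EKZ}. Such inequalities do not imply their directed counterparts, as an example in Section \ref{sec:examples} shows. In this context, the present paper makes two contributions.

The first is a directed Efron--Stein inequality for three classes of dependent covariates: latent models with a curvature condition and arbitrary margins (Theorem \ref{th:latent}), pairwise models with bounded features and a spectral condition (Theorem \ref{th:pair}), and Markov chains with bounded positive transition weights (Theorem \ref{th:markov}). No regularity is required of the function. The constant is exact for every nondegenerate Gaussian copula with continuous margins, and optimal over the pairwise class. We are not aware of an earlier dimension-free inequality of this form for any of these classes.

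The second concerns algorithms and survival models. The Dykstra--Robertson algorithm \cite{DR} is known to converge \cite{BD}, and linear rates are available for polyhedral constraints, with constants that depend on the polyhedra \cite{DH}. For its random-order version we obtain a rate in which the grid does not appear, for each of the three classes (Theorem \ref{th:algo}). We also bound the distance to monotonicity by the derivative penalty under zero-inflated Gaussian covariates, and we repair a Weibull model on a bounded time window without leaving the Weibull family.

The paper is organized as follows. Section \ref{sec:notations} introduces the notations. Section \ref{sec:modeling} states the assumptions and results, and indicates the origin of the ideas used. Section \ref{sec:examples} works out examples, and a discussion closes the text. The proofs are gathered in the Appendix.

\section{Notations and covariates}\label{sec:notations}

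\paragraph{Covariates.}
Let $\bX=(X_1,\dots,X_d)\in\R^d$ collect the covariates subject to a monotonicity constraint, and let $\mu$ be its law. After changes of sign, all constraints are nondecreasing. The margins may be continuous, discrete or mixed. When unconstrained or nominal covariates are present, the results apply for each of their values, $\mu$ being the conditional law of $\bX$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, $|\cdot|$ for the Euclidean norm, $x_{-i}$ for $x$ without its $i$th coordinate, and $a_\pm=\max(\pm a,0)$.

\paragraph{Defects of monotonicity.}
For $I\subset\{1,\dots,d\}$, let $\K_I$ be the closure in $L^2(\mu)$ of the bounded Borel functions on $\R^d$ that are nondecreasing in each $x_i$, $i\in I$. It is a closed convex cone. Denote by $\Pi_I$ the projection onto it, and set
\[
D_I(f)=\|f-\Pi_If\|^2 .
\]
We write $\K_i,\Pi_i,D_i$ when $I=\{i\}$, and $\K,\Pi,D$ when $I=\{1,\dots,d\}$. A superscript, as in $D^\mu$, specifies the measure, which may be any finite measure.

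Thus $\Pi f$ is the multivariate isotonic regression of $f$, and $D(f)$ is the \emph{global defect}. The \emph{coordinatewise defect} $D_i(f)$ is the mean squared residual of the one-dimensional isotonic regression of the profile $t\mapsto f(t,X_{-i})$, weighted by the conditional law of $X_i$. Clearly $\max_iD_i\le D$. We denote by $\kappa(\mu)\in[1,\infty]$ the smallest $\kappa\ge1$ such that
\begin{equation}\label{eq:main}
D(f)\ \le\ \kappa\sum_{i=1}^dD_i(f)\qquad\text{for all } f\in L^2(\mu).
\end{equation}
With ``constant'' in place of ``nondecreasing'', \eqref{eq:main} would read $\Var f\le\kappa\sum_i\E\Var(f\mid X_{-i})$.

\paragraph{Cones.}
The polar of a closed convex cone $\Cc$ is $\Cc^\circ=\{u:\ip ug\le0\ \text{for all } g\in\Cc\}$. If $P$ is the projection onto $\Cc$, then $f-Pf$ belongs to $\Cc^\circ$ and is orthogonal to $Pf$, and these properties characterize $Pf\in\Cc$. Moreover,
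\begin{equation}\label{eq:cone}
\dist(f,\Cc)=\max_{u\in\Cc^\circ,\ \|u\|\le1}\ip fu,
\qquad
\|Pf-g\|^2\le\|f-g\|^2-\|f-Pf\|^2\quad(g\in\Cc).
\end{equation}

\section{Modeling and monotonization}\label{sec:modeling}

\subsection{From coordinatewise to global monotonicity}

The independent case serves as a baseline. For the uniform measure on $\{0,1\}^d$, it is the directed $L^2$ Poincar\'e inequality of \cite{FFP}.

\begin{proposition}[Independent covariates]\label{prop:product}
If $\mu$ is a product measure, then $\kappa(\mu)=1$.
\end{proposition}

\subsubsection{Latent models with arbitrary margins}

Mixed covariates are commonly modeled as monotone transforms of a continuous latent vector. Thresholding yields ordinal variables, and censoring yields zero-inflated ones \cite{YCG}.

\begin{assumption}[Latent curvature]\label{as:latent}
One has $X_i=h_i(Z_i)$, where each $h_i:\R\to\R$ is nondecreasing, and is strictly increasing for $i$ outside a set $A\subset\{1,\dots,d\}$. The vector $\bZ$ has a density $e^{-V}$ on $\R^d$, where $V$ is $C^2$ with bounded Hessian $(V_{ij})$. There is $\lambda\in(0,1]$ such that
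\begin{equation}\label{eq:curv}
\sum_{i,j}V_{ij}(z)v_iv_j\ \ge\ \lambda\sum_iV_{ii}(z)v_i^2
\end{equation}
for all $z\in\R^d$ and all $v\in\R^d$ with $v_i\ge0$ for $i\notin A$.
\end{assumption}

If $\nabla^2V\succeq mI$ with $m>0$ and $V_{ii}\le L$, then \eqref{eq:curv} holds with $\lambda=m/L$, whatever the margins. If $A=\emptyset$ and $V_{ij}\ge0$ for $i\ne j$, it holds with $\lambda=1$, even for nonconvex $V$.

\begin{theorem}\label{th:latent}
Under Assumption \ref{as:latent}, $\kappa(\mu)\le1/\lambda$. If $\bZ$ is Gaussian with precision matrix $\Omega\succ0$ and all the $h_i$ are strictly increasing, then
\begin{equation}\label{eq:exact}
\kappa(\mu)=\max_{v\in\R_+^d\setminus\{0\}}\frac{\sum_i\Omega_{ii}v_i^2}{v^\top\Omega v}.
\end{equation}
\end{theorem}

In particular, for a nondegenerate Gaussian copula with arbitrary margins, $1/\kappa(\mu)$ is at least the smallest eigenvalue $\lambda_\Omega$ of the matrix $(\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}})$.

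The proof replaces the $i$th constraint by a convex penalty that depends only on $z_i$ and on the $i$th partial derivative. The mixed second derivatives then enter Bochner's identity with a favorable sign. The penalty may vary arbitrarily fast in $z_i$, and this is what accommodates atoms. Nonlinear Bochner formulas appear in \cite{OS}, and angle conditions for sums of nonlinear operators in \cite{BCP}.

\subsubsection{Pairwise graphical models}

\begin{assumption}[Spectral condition]\label{as:pair}
There are probability measures $\mu_i$ on $\R$, Borel features $s_i:\R\to\R^{m_i}$ with $|s_i|\le1$, and a symmetric matrix $J$ such that, with $s(x)=(s_1(x_1),\dots,s_d(x_d))$,
\[
\mu(dx)\ \propto\ \exp\Big(\tfrac12\,s(x)^\top Js(x)\Big)\prod_i\mu_i(dx_i),
\qquad \lambda_{\max}(J)-\lambda_{\min}(J)\le\rho<1 .
\]
\end{assumption}

This covers Ising models with arbitrary external fields, Potts-type models with ordered levels, and models in which the indicators $\one_{\{X_i>0\}}$ interact. The condition involves the spectrum of $J$ and not the absolute values of its entries, so it benefits from cancellations between interactions.

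\begin{theorem}\label{th:pair}
Under Assumption \ref{as:pair}, $\kappa(\mu)\le1/(1-\rho)$.
\end{theorem}

For Ising models, the condition and the constant are those found by Eldan, Koehler and Zeitouni \cite{EKZ} for the variance; see also \cite{BB}. Section \ref{sec:examples} shows that both are optimal for \eqref{eq:main}. As in these works, the interaction is removed by random Gaussian tilts, and the estimate closes on itself in the manner of \cite{AKV}. The new step is a substitute for the law of total variance: the defect lost under a random tilt is bounded through a coordinatewise decomposition of the residual $f-\Pi f$.

\subsubsection{Covariates ordered in time}

When the covariates describe successive periods, neither curvature nor weak interaction is needed.

\begin{assumption}[Markov dependence]\label{as:markov}
There are probability measures $\mu_i$ on $\R$, a number $B\ge1$ and Borel functions $q_k:\R^2\to[1,B]$ such that
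\[
\mu(dx)\ \propto\ \prod_{k=1}^{d-1}q_k(x_k,x_{k+1})\prod_{i=1}^d\mu_i(dx_i).
\]
\end{assumption}

\begin{theorem}\label{th:markov}
Under Assumption \ref{as:markov}, $\kappa(\mu)\le C\,B^{\,8+2\log_2B}$, where $C$ is an absolute constant.
\end{theorem}

The chain need not be homogeneous, reversible or stochastically monotone. The proof uses the bisection scheme of \cite{BCC}. The two-block estimate required by that scheme is obtained here by a pigeonhole argument on nested projections, in place of a decay of correlations.

\subsection{From inequalities to algorithms}

Inequality \eqref{eq:main} is a quantitative form of linear regularity for the cones $\K_i$. Its dual form below is an instance of a known duality \cite{BBL}.

\begin{proposition}[Decomposition of residuals]\label{prop:dual}
Suppose that $\kappa=\kappa(\mu)<\infty$. For every $f\in L^2(\mu)$ there are $u_i\in\K_i^\circ$ such that
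\[
f-\Pi f=\sum_iu_i,\qquad \ip{u_i}{\Pi f}=0,\qquad \sum_i\|u_i\|^2\le\kappa D(f).
\]
\end{proposition}

\begin{theorem}[Rates for coordinatewise isotonic regression]\label{th:algo}
Suppose that $\kappa=\kappa(\mu)<\infty$ and $f\in L^2(\mu)$. Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,d\}$.
\begin{enumerate}
\item[(a)] Let $f_0=f$ and $f_k=\Pi_{i_k}f_{k-1}$. Almost surely, $f_k$ converges in $L^2(\mu)$ to some $f_\infty\in\K$, and $\|f_\infty-g\|\le\|f-g\|$ for all $g\in\K$. Moreover,
\[
\E\|f_k-f_\infty\|^2\le4\Big(1-\frac1{\kappa d}\Big)^kD(f).
\]
\item[(b)] Start from $g_0=f$ and $y_1=\dots=y_d=0$. At step $k$, with $i=i_k$, set $g_k=\Pi_i(g_{k-1}+y_i)$ and replace $y_i$ by $g_{k-1}+y_i-g_k$. Then
\[
\E\|g_k-\Pi f\|^2\le\frac{(\kappa+1)\,d}{k+d}\,D(f).
\]
\end{enumerate}
\end{theorem}

Part (a) extends to dependent covariates the principle of \cite{CFG} that monotonization cannot increase the error of an estimator of a monotone target. Part (b) is the Dykstra--Robertson algorithm in random order. Once $\kappa$ is bounded, both parts follow from standard arguments \cite{BaB,LX}. On a table with $N$ cells of positive weight, each step costs $O(N)$ operations by pooling adjacent violators. Under Assumptions \ref{as:latent}, \ref{as:pair} or \ref{as:markov}, the number of steps needed for a given relative accuracy is bounded independently of the number of levels of the covariates.

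\subsection{Monotonicity penalties}

Let $\Delta(f)=\inf_{g\in\K}\E|f-g|$ and $\Delta_i(f)=\inf_{g\in\K_i}\E|f-g|$.

\begin{corollary}\label{cor:L1}
Let $f$ be a bounded Borel function.
\begin{enumerate}
\item[(a)] If $\kappa(\mu)<\infty$, then $\Delta(f)\le2\kappa(\mu)\sum_i\Delta_i(f)$.
\item[(b)] Let $\bZ$ be Gaussian with any mean, precision $\Omega\succ0$ and standard deviations $\sigma_i$. Suppose that each $X_i$ equals either $Z_i$ or $\max(Z_i,0)$, and that $f$ is $C^1$. Then
\[
\Delta(f)\le\frac{\sqrt{2\pi}}{\lambda_\Omega}\sum_i\sigma_i\,\E\big[(\partial_if(\bX))_-\big].
\]
\end{enumerate}
\end{corollary}

Up to the scales $\sigma_i$, the sum in (b) is the population version of the penalty of \cite{gupta}, which WTNN adapts. What it measures is the size of the violations. The frequency of negative derivatives alone cannot give such a bound, since a function can drop by a fixed amount on a set of arbitrarily small probability.

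\subsection{Repairing a Weibull model}

Consider a fitted survival function $p(t|x)=\exp\{-(t/\eta(x))^{\beta(x)}\}$ subject to the constraints used in \cite{WTNN}:
\begin{equation}\label{eq:constraints}
\eta\ge\eta_{\min}>0,\qquad 0<\beta_{\min}\le\beta\le\beta_{\max}.
\end{equation}
Two Weibull survival curves with different shapes always cross. To let the shape vary, we therefore ask for monotonicity on a window $[t_0,t_1]$, with $t_0=\eta_{\min}<t_1<\infty$. Denote the log cumulative hazard by $\ell_t=\beta\log(t/\eta)$.

\begin{corollary}\label{cor:weibull}
Assume \eqref{eq:constraints}, $\log\eta\in L^2(\mu)$ and $\kappa(\mu)<\infty$. There is a Weibull model $\tilde p$ satisfying \eqref{eq:constraints}, whose log cumulative hazard $\tilde\ell_t$ belongs to $\K$ for all $t\in[t_0,t_1]$, and such that
\[
\sup_{t\in[t_0,t_1]}\|\tilde p(t|\cdot)-p(t|\cdot)\|^2\le\frac{\kappa(\mu)}{e^2}\max_{t\in\{t_0,t_1\}}\sum_iD_i(\ell_t).
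\]
Moreover, for $t\in\{t_0,t_1\}$ and every target $\ell^*\in\K$, one has $\|\tilde\ell_t-\ell^*\|^2\le\|\ell_t-\ell^*\|^2-D(\ell_t)$.
\end{corollary}

\section{Worked examples}\label{sec:examples}

\subsection{Gaussian copulas}

Table \ref{tab:gauss} lists consequences of Theorem \ref{th:latent}. For equicorrelation, the smallest eigenvalue of $\Omega$ is $1/(1+(d-1)r)$, with eigenvector $(1,\dots,1)$, and $\Omega_{ii}$ is this eigenvalue multiplied by $(1+(d-2)r)/(1-r)$. For the autoregressive model, $\Omega\succeq\frac{1-|r|}{1+|r|}I$ and $\Omega_{ii}\le\frac{1+r^2}{1-r^2}$. With continuous margins, nonpositive partial correlations thus cost nothing, however strong they are, whereas a common factor costs a factor of order $d$.

\begin{table}[h]
\centering
\caption{The constant $\kappa(\mu)$ for some nondegenerate Gaussian copulas.}\label{tab:gauss}
\begin{tabular}{lll}
\toprule
Latent dependence & Margins & $\kappa(\mu)$\\
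\midrule
Nonpositive partial correlations & continuous & $=1$\\
Equicorrelation $r\in[0,1)$ & continuous & $=(1+(d-2)r)/(1-r)$\\
Equicorrelation $r\in[0,1)$ & arbitrary & $\le(1+(d-2)r)/(1-r)$\\
Correlations $r^{|i-j|}$, $|r|<1$ & arbitrary & $\le(1+r^2)/(1-|r|)^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality of the spectral condition}

Take the Curie--Weiss law $\mu(x)\propto\exp(\rho S^2/2d)$ on $\{-1,1\}^d$, where $S=\sum_ix_i$. Its interaction spectrum has width $\rho$ for $d\ge2$. This law is positively associated, so that $\Pi f=\E f$ and $D(f)=\Var f$ for every nonincreasing $f$.

For $\rho<1$, $S/\sqrt d$ converges in law to $\mathcal N(0,1/(1-\rho))$ \cite{Ellis}. Since $D_i(-S)\le1$, we have $\kappa(\mu)\ge\Var(S)/d$. Together with Theorem \ref{th:pair}, this gives $\kappa(\mu)\to1/(1-\rho)$ as $d\to\infty$.

For $\rho>1$ and odd $d$, take $f=\one_{\{S<0\}}$. Then $D(f)=1/4$ and $D_i(f)\le\mu(|S|=1)$, which is exponentially small in $d$ \cite{Ellis}. Hence $\kappa(\mu)$ grows exponentially.

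\subsection{The variance inequality is not sufficient}

On $\{0,1,2\}^2$, give weight $\varepsilon$ to the cells $(0,1)$ and $(1,0)$, and weight $1$ to the other seven. As $\varepsilon\to0$, the margins stay positive and the rows and columns remain connected through cells of weight $1$. The maximal correlation therefore stays away from $1$, and the classical Efron--Stein constant stays bounded.

Now let $f$ vanish at $(0,1)$, $(1,0)$ and $(1,1)$, and equal $1$ elsewhere. With the unnormalized weights, $D(f)\ge1/2$, because $f(0,0)-f(1,1)=1$. Changing one light cell makes $f$ monotone along a given axis, so $D_i(f)\le\varepsilon$. Hence $\kappa(\mu)\ge1/(4\varepsilon)$.

\section{Discussion}

For three classes of dependent covariates, we have shown that small defects along each covariate force a model to be close to a globally monotone one. The loss is governed by the dependence structure, and atoms in the margins are allowed. The same constant controls the speed of coordinatewise isotonic algorithms.

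The results have limits. They concern population defects, so that an empirical use must add the error made in estimating the $D_i$ or the penalty. Theorem \ref{th:algo} bounds the number of steps, but each step acts on the whole table, whose size is exponential in $d$. That theorem also does not cover the cyclic order. Finally, we do not expect the dependence on $B$ in Theorem \ref{th:markov} to be optimal.

Two questions seem natural for future work: (a) to find the exact constant for Gaussian copulas with atoms; (b) to decide whether \eqref{eq:main} follows from a variance inequality that holds uniformly over all restrictions of $\mu$ to boxes and all coordinatewise reweightings. The last example of Section \ref{sec:examples} does not rule this out, since its restriction to $\{0,1\}^2$ has a large classical constant.

\appendix
\section{Proofs}

A \emph{table} is a product of finite subsets of $\R$ on which the measure is strictly positive. On a table, $\K_I$ is the set of all functions that are nondecreasing in the coordinates of $I$, so that $\K_I=\bigcap_{i\in I}\K_i$. We denote by $c_n(t)$ the number $2^{-n}\lfloor2^nt\rfloor$ clipped to $[-n,n]$.

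\begin{proof}[Proof of Proposition \ref{prop:product}]
We use the three lemmas stated below. By Lemma \ref{lem:approx}(b), we may work on a table. By Lemma \ref{lem:basic}(c), each $\Pi_i$ preserves each $\K_j$. Hence $\Pi_d\cdots\Pi_1F\in\K$ for every $F$, and Lemma \ref{lem:sweep} applies with $\varepsilon=0$.
\end{proof}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Each $\Pi_I$ is order preserving and commutes with the addition of constants.
\item[(b)] If $\mu'=\omega\mu$ with $0<a\le\omega\le b$, then $aD_I^\mu\le D_I^{\mu'}\le bD_I^\mu$. In particular, $\kappa(\mu')\le(b/a)\kappa(\mu)$.
\item[(c)] On a table, let $j\notin I$ and suppose that the conditional law of $X_I$ given the other coordinates does not depend on $x_j$. Then $\Pi_I\K_j\subset\K_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cone $\K_I$ is stable under maxima, minima and the addition of constants. Let $f\le f'$ have projections $g$ and $g'$, and put $e=(g-g')_+$. Then $g-e$ and $g'+e$ lie in $\K_I$. Hence $\ip{f-g}{-e}\le0$ and $\ip{f'-g'}{e}\le0$. Adding these gives $\ip{f'-f}{e}+\|e\|^2\le0$, so $e=0$.

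(b) This follows from the definition of $D_I$ as an infimum.

(c) On each fiber where the coordinates outside $I$ are fixed, $\Pi_I$ is the isotonic regression under the conditional law. Two fibers that differ only in $x_j$ carry the same law, and (a) applies.
\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
One has $\kappa(\mu)\le\liminf_n\kappa(\mu^{(n)})$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\mu^{(n)}\to\mu$ in total variation;
\item[(b)] $\mu^{(n)}$ is the image of $\mu$ under the map $T_n$ that applies $c_n$ to a fixed set of coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
The maps $D_I^{1/2}$ are $1$-Lipschitz, so it suffices to prove \eqref{eq:main} for continuous $f$ with $|f|\le1$. By truncation, the competitors $g$ may be taken with $|g|\le1$. Thus $D_I^\mu(f)$ is continuous in $\mu$ for total variation, which gives (a).

For (b), we first check that bounded continuous functions that are nondecreasing in $x_i$ are dense in $\K_i$. By decomposition into level sets, it is enough to approximate $\one_U$ for a Borel set with $U+\R_+e_i=U$, where $e_i$ is the $i$th basis vector. Choose a compact $U_0\subset U$ of nearly the same measure. The set $U_1=U_0+\R_+e_i$ is closed and contained in $U$. The functions $(1-m\dist(\cdot,U_1))_+$ are continuous, nondecreasing in $x_i$, and converge to $\one_{U_1}$ as $m\to\infty$.

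Since $\mu^{(n)}\to\mu$ weakly, this density gives $\limsup_nD_i^{\mu^{(n)}}(f)\le D_i^\mu(f)$. Next, $g\circ T_n$ is monotone whenever $g$ is, so $D^\mu(f\circ T_n)\le D^{\mu^{(n)}}(f)$. Finally $f\circ T_n\to f$ in $L^2(\mu)$, and the claim follows.
\end{proof}

\begin{lemma}[One sweep]\label{lem:sweep}
Let $\Cc_1,\dots,\Cc_r$ be closed convex cones containing $\K$, and let $0\le\varepsilon<1$. Suppose that for every $F$ there are closed convex cones $\Cc_j'\supset\Cc_j$ such that projecting $F$ successively onto $\Cc'_1,\dots,\Cc'_r$ produces $F_r$ with $D(F_r)\le\varepsilon^2D(F)$. Then, for all $f$,
\[
D(f)\le(1-\varepsilon)^{-2}\sum_j\dist(f,\Cc_j)^2 .
\]
\end{lemma}

\begin{proof}
Put $g=\Pi f$ and $u=f-g$. Apply the hypothesis to $F_0=u+tg$ with $t>0$, for which $\Pi F_0=tg$ and $D(F_0)=\|u\|^2$. Let $F_1,\dots,F_r$ be the successive projections, and $a_j=F_{j-1}-F_j$. Then $a_j\in\Cc_j^\circ$ and $\ip{a_j}{F_j}=0$, so
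\[
\|F_{j-1}-tg\|^2=\|F_j-tg\|^2+\|a_j\|^2+2t|\ip{a_j}g| .
\]
Summing over $j$ gives $\sum_j\|a_j\|^2+2t\sum_j|\ip{a_j}g|\le\|u\|^2$. By \eqref{eq:cone} and the Cauchy--Schwarz inequality,
\begin{align*}
\|u\|^2=\ip u{F_0}&=\ip u{F_r}+\sum_j\ip f{a_j}-\sum_j\ip g{a_j}\\
&\le\varepsilon\|u\|^2+\|u\|\Big(\sum_j\dist(f,\Cc_j)^2\Big)^{1/2}+\frac{\|u\|^2}{2t}.
\end{align*}
It remains to let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:latent}]
\textbf{Step 0 (reduction).}
A strictly increasing $h_i$ has a nondecreasing left inverse, so it changes none of the cones. We may therefore take $h_i(z)=z$ for $i\notin A$. By Lemma \ref{lem:approx}(b), we may assume that $h_i$ has finitely many values for $i\in A$. Let $S_i$ be its finite set of jump points, and put $S_i=\R$ for $i\notin A$.

Let $\nu=e^{-V}dz$. We identify a function $g$ of $x$ with the function $g\circ h$ of $z$, and work in $L^2(\nu)$. Put $u=f-\Pi f$. By homogeneity we may assume $\|u\|=1$. We shall construct $u_1,\dots,u_d\in L^2(\nu)$ with
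\begin{equation}\label{eq:goal}
u=\sum_iu_i,\qquad\lambda\sum_i\|u_i\|^2\le1,\qquad\ip{u_i}g\le0\quad(g\in\K_i).
\end{equation}
This gives the upper bound, because then
\[
1=\ip fu\le\sum_i\ip{f-\Pi_if}{u_i}\le\Big(\lambda^{-1}\sum_iD_i(f)\Big)^{1/2}.
\]

\textbf{Step 1 (a penalized problem).}
Let $\psi$ be the $C^2$ convex function that vanishes on $[0,\infty)$ and has $\psi''(\xi)=\min(|\xi|,1)$ for $\xi<0$. It satisfies $\psi'\le0$ and $(\psi')^2\le2\psi$. For $n\ge1$, choose smooth functions $a_i:\R\to[n^{-3},n]$ that equal $n^{-3}$ within distance $1/n$ of $S_i$, and equal $n$ at distance at least $2/n$ from $S_i$. In particular, $a_i\equiv n^{-3}$ for $i\notin A$.

On the Hilbert space $H=\{\varphi\in H^1_{\rm loc}:\varphi,|\nabla\varphi|\in L^2(\nu)\}$, the functional
\[
\mathcal E_n(\varphi)=\|\varphi-u\|^2+\sum_i\int\Big(a_i(z_i)(\partial_i\varphi)^2+2n\psi(\partial_i\varphi)\Big)d\nu
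\]
is continuous, convex and coercive. Let $\varphi_n$ be its minimizer. Then
\begin{equation}\label{eq:energy}
\mathcal E_n(\varphi_n)\le\mathcal E_n(0)=1 .
\end{equation}
Set $v_i=a_i(z_i)\partial_i\varphi_n+n\psi'(\partial_i\varphi_n)$. From \eqref{eq:energy},
\begin{equation}\label{eq:v}
\|v_i\|\le2\sqrt n\quad\text{for all }i,\qquad\|(v_i)_+\|\le n^{-3/2}\quad\text{for }i\notin A.
\end{equation}
Write $\partial_i^*w=-\partial_iw+w\,\partial_iV$. The Euler--Lagrange equation is
\begin{equation}\label{eq:EL}
\sum_i\partial_i^*v_i=u-\varphi_n
\end{equation}
in the sense of distributions. In particular, $\operatorname{div}v\in L^2_{\rm loc}$.

The field $(z,\xi)\mapsto(a_i(z_i)\xi_i+n\psi'(\xi_i))_i$ is $C^1$. Its derivative in $\xi$ is diagonal with entries in $[n^{-3},2n]$, and its derivative in $z$ is $O(|\xi|)$ for fixed $n$. The difference quotients of $\varphi_n$ therefore solve uniformly elliptic linear equations in divergence form, with right-hand sides bounded in $H^{-1}_{\rm loc}$. Caccioppoli's inequality gives $\varphi_n\in H^2_{\rm loc}$. Hence $v_i\in H^1_{\rm loc}$. Since $a_i$ depends on $z_i$ only,
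\begin{equation}\label{eq:cross}
\partial_jv_i=b_i\,\partial_{ij}\varphi_n\quad(j\ne i),\qquad\text{where }b_i=a_i+n\psi''(\partial_i\varphi_n)\in[n^{-3},2n].
\end{equation}
Define $u_{i,n}=\partial_i^*v_i\in L^2_{\rm loc}$.

\textbf{Step 2 (Bochner's identity).}
The commutation rule $\partial_i\partial_j^*=\partial_j^*\partial_i+V_{ij}$ gives
\begin{equation}\label{eq:bochner}
\ip{\partial_i^*w}{\partial_j^*w'}=\int\big(\partial_jw\,\partial_iw'+V_{ij}ww'\big)\,d\nu
\end{equation}
for smooth compactly supported $w,w'$, and by density for compactly supported $w,w'\in H^1$. Fix a smooth compactly supported $\chi$ with values in $[0,1]$ and equal to $1$ near the origin. Put $\chi_R=\chi(\cdot/R)$ and $w_i=\chi_Rv_i$. For $i\ne j$, \eqref{eq:cross} yields
\[
\partial_jw_i\,\partial_iw_j
=b_ib_j\Big(\chi_R\partial_{ij}\varphi_n+\frac{v_i\partial_j\chi_R}{b_i}\Big)\Big(\chi_R\partial_{ij}\varphi_n+\frac{v_j\partial_i\chi_R}{b_j}\Big)
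\ge-\frac{C_n}{R^2}|v|^2,
\]
where we used $(t+p)(t+q)\ge-(p-q)^2/4$. Here and below, $C_n$ does not depend on $R$.

Let $Q_z(v)=\sum_{i\ne j}V_{ij}v_iv_j+(1-\lambda)\sum_iV_{ii}v_i^2$. Obtain $\tilde v$ from $v$ by removing the positive parts of the coordinates outside $A$. Condition \eqref{eq:curv}, applied to $-\tilde v$, gives $Q_z(\tilde v)\ge0$. The Hessian is bounded, so $Q_z(v)\ge-C|v-\tilde v||v|$. By \eqref{eq:v}, $\int\chi_R^2Q_z(v)\,d\nu\ge-C/n$, where $C$ depends on $V$ and $d$ but not on $n$ or $R$.

Identity \eqref{eq:bochner} with $i=j$ also gives $\int V_{ii}w_i^2\,d\nu\le\|\partial_i^*w_i\|^2$. Expanding the square and using \eqref{eq:bochner} for the cross terms, we obtain
\begin{align*}
\Big\|\sum_i\partial_i^*w_i\Big\|^2
&\ge\sum_i\|\partial_i^*w_i\|^2-(1-\lambda)\sum_i\int V_{ii}w_i^2\,d\nu-\frac Cn-\frac{C_n}{R^2}\\
&\ge\lambda\sum_i\|\partial_i^*w_i\|^2-\frac Cn-\frac{C_n}{R^2}.
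\end{align*}
Now $\partial_i^*w_i=\chi_Ru_{i,n}-v_i\partial_i\chi_R$. As $R\to\infty$, each of these functions converges pointwise to $u_{i,n}$. By \eqref{eq:EL}, their sum converges to $u-\varphi_n$ in $L^2(\nu)$. Fatou's lemma and \eqref{eq:energy} give
\begin{equation}\label{eq:bound}
\lambda\sum_i\|u_{i,n}\|^2\le1+C/n .
\end{equation}
It follows that $\partial_i^*w_i\to u_{i,n}$ in $L^2(\nu)$, and therefore
\begin{equation}\label{eq:ibp}
\ip{u_{i,n}}g=\int v_i\,\partial_ig\,d\nu\qquad(g\in H).
\end{equation}

\textbf{Step 3 (passage to the limit).}
Along a subsequence, $u_{i,n}\rightharpoonup u_i$ and $\varphi_n\rightharpoonup\varphi$ weakly in $L^2(\nu)$. By \eqref{eq:EL} and \eqref{eq:bound}, $\sum_iu_i=u-\varphi$ and $\lambda\sum_i\|u_i\|^2\le1$.

We first show that $\varphi=0$. For every $\varepsilon>0$ one has $\xi_-\le\varepsilon+C_\varepsilon\psi(\xi)$. Thus \eqref{eq:energy} implies $\int(\partial_i\varphi_n)_-\,d\nu\to0$, and $\partial_i\varphi\ge0$ as a distribution. On a compact subset of $\{z_i\notin S_i\}$, eventually $a_i=n$, and \eqref{eq:energy} shows that $\partial_i\varphi_n\to0$ in $L^2$ there. Hence $\partial_i\varphi=0$ on $\{z_i\notin S_i\}$.

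The averages of $\varphi$ over $z+[0,\varepsilon]^d$ therefore decrease, as $\varepsilon\downarrow0$, to a Borel version of $\varphi$ that is nondecreasing in all coordinates. This version is constant in $z_i$ on each component of $\R\setminus S_i$. It is thus almost everywhere a monotone function of $h(z)$, and by truncation $\varphi\in\K$. Since $u\in\K^\circ$, we get $\ip\varphi u\le0$. But \eqref{eq:energy} gives $\|\varphi_n\|^2\le2\ip{\varphi_n}u$, so $\|\varphi\|^2\le2\ip\varphi u\le0$.

It remains to check the last condition in \eqref{eq:goal}. Let $g$ be bounded, Borel and nondecreasing in $x_i$. Let $g_n$ be the convolution of $g\circ h$ with a standard mollifier of radius $1/n$. Then $g_n\in H$, $g_n\to g\circ h$ in $L^2(\nu)$, and $0\le\partial_ig_n\le C'n$. Moreover, $\partial_ig_n$ vanishes unless $\dist(z_i,S_i)\le1/n$, in which case $a_i=n^{-3}$. By \eqref{eq:ibp}, $\psi'\le0$ and \eqref{eq:energy},
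\[
\ip{u_{i,n}}{g_n}\le\int a_i\,\partial_i\varphi_n\,\partial_ig_n\,d\nu
\le\Big(\int a_i(\partial_ig_n)^2d\nu\Big)^{1/2}\le\frac{C'}{\sqrt n}.
\]
Hence $\ip{u_i}g\le0$. This extends to $\K_i$ by closure and proves \eqref{eq:goal}.

\textbf{Step 4 (the Gaussian constant).}
Take $\bX=\bZ$, centered without loss of generality. The maximum in \eqref{eq:exact} is at least $1$, and it bounds $\kappa(\mu)$ from above by the first part. Conversely, fix $v\in\R^d_+\setminus\{0\}$ and put
\[
f(z)=-\sum_i\Omega_{ii}v_iz_i,\qquad u(z)=-v^\top\Omega z,\qquad M=\sum_i\Omega_{ii}v_i^2 .
\]
If $g$ is a mollified bounded monotone function, integration by parts gives $\ip ug=-\E[v^\top\nabla g]\le0$. Hence $u\in\K^\circ$. Since $\ip fu=M$ and $\|u\|^2=v^\top\Omega v$, \eqref{eq:cone} gives $D(f)\ge M^2/v^\top\Omega v$. On the other hand, $D_i(f)\le\E\Var(f\mid Z_{-i})=\Omega_{ii}v_i^2$. Therefore $\kappa(\mu)\ge M/v^\top\Omega v$.
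\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pair}]
\textbf{Step 0 (reduction).}
Adding a multiple of the identity to $J$ only changes the measures $\mu_i$. We may thus assume $0\preceq J\preceq\rho I$. Replace $s_i$ by its conditional expectation given $c_m$ under $\mu_i$. This preserves the bound $|s_i|\le1$, and by martingale convergence the resulting laws tend to $\mu$ in total variation as $m\to\infty$. For $n\ge m$, rounding such a law by $c_n$ gives a model of the same form on a table. By Lemma \ref{lem:approx}, it suffices to treat tables.

Fix the table and the features. For $t\in[0,1]$, let $\mathcal P_t$ be the family of measures with interaction $tJ$ and arbitrary positive product weights, and let $k_t=\sup_{\mathcal P_t}\kappa$. Proposition \ref{prop:product} gives $k_0=1$. As $0\le s^\top Js\le\rho d$, Lemma \ref{lem:basic}(b) gives
\begin{equation}\label{eq:apriori}
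k_t\le e^{\tau\rho d/2}k_{t-\tau}\qquad(0\le\tau\le t).
\end{equation}
In particular, every $k_t$ is finite.

\textbf{Step 1 (effect of a reweighting).}
Let $\mu\in\mathcal P_t$ and $\kappa=\kappa(\mu)$. Given $f$, put $g=\Pi f$ and write $u=f-g=\sum_iu_i$ as in Proposition \ref{prop:dual}, whose proof below uses only \eqref{eq:cone}. Let $\omega>0$ be any function, and let $\omega_i>0$ be functions that do not depend on $x_i$.

Both $\omega_ig$ and $(\max\omega_i-\omega_i)g$ belong to $\K_i$, and $\ip{u_i}g=0$. Hence $\ip{u_i}{\omega_ig}=0$. For $g'\in\K$ we have $\omega_ig'\in\K_i$, so $e=g'-g$ satisfies $\ip{u_i}{\omega_ie}\le0$. Consequently,
\begin{align*}
\int(f-g')^2\omega\,d\mu
&=\int\big(u^2\omega-2eu\omega+e^2\omega\big)\,d\mu\\
&\ge\int\Big(u^2\omega-2e\sum_iu_i(\omega-\omega_i)+e^2\omega\Big)d\mu .
\end{align*}
Minimizing pointwise over $e$ gives
\begin{equation}\label{eq:reweight}
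D^{\omega\mu}(f)\ge\int u^2\omega\,d\mu-\int\frac1\omega\Big(\sum_iu_i(\omega-\omega_i)\Big)^2d\mu .
\end{equation}

\textbf{Step 2 (random tilts).}
Let $0<\tau\le t$, let $\xi$ be a standard Gaussian vector, and put $W(y)=\exp(\xi^\top y-|y|^2/2)$. Let $\hat s_i(x)$ be the vector $s(x)$ with all blocks but the $i$th set to zero. Choose
\[
y=\sqrt\tau J^{1/2}s(x),\qquad p_i=\sqrt\tau J^{1/2}\hat s_i(x),\qquad\omega=W(y),\qquad\omega_i=W(y-p_i).
\]
Then $\omega_i$ does not depend on $x_i$, and $\omega\mu\in\mathcal P_{t-\tau}$ for every $\xi$. Gaussian integration gives $\E_\xi\omega=\E_\xi\omega_i=1$ and $\E_\xi[\omega_i\omega_j/\omega]=\exp(p_i^\top p_j)$. Hence
\[
\E_\xi\frac{(\omega-\omega_i)(\omega-\omega_j)}\omega=e^{\tau G_{ij}}-1,\qquad G_{ij}=\hat s_i^\top J\hat s_j .
\]
The vectors $\hat s_i$ are orthogonal and of length at most one, so $0\preceq G\preceq\rho I$. The matrix $(G_{ij}^k)$ of entrywise powers is a principal submatrix of $G^{\otimes k}$, and so has norm at most $\rho^k$. Therefore $(e^{\tau G_{ij}}-1)$ has norm at most $\gamma=e^{\tau\rho}-1$. Averaging \eqref{eq:reweight} over $\xi$ yields
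\[
\E_\xi D^{\omega\mu}(f)\ge D(f)-\gamma\sum_i\|u_i\|^2\ge(1-\gamma\kappa)D(f).
\]
In the other direction, using $\Pi_if$ as a competitor gives $\E_\xi D_i^{\omega\mu}(f)\le D_i(f)$. Since $\omega\mu\in\mathcal P_{t-\tau}$, we conclude that
\[
(1-\gamma\kappa)D(f)\le k_{t-\tau}\sum_iD_i(f)\qquad\text{for all } f.
\]

\textbf{Step 3 (closing the estimate).}
The last inequality implies $\kappa(1-\gamma\kappa)\le k_{t-\tau}$, trivially so if $\gamma\kappa\ge1$. Taking the supremum over $\mathcal P_t$ gives $k_t\le k_{t-\tau}+\gamma k_t^2$. Divide by $k_tk_{t-\tau}$ and use \eqref{eq:apriori}:
\[
\frac1{k_t}\ge\frac1{k_{t-\tau}}-(e^{\tau\rho}-1)e^{\tau\rho d/2}.
\]
Sum these inequalities over $t=\tau,2\tau,\dots,1$ with $\tau=1/N$, and let $N\to\infty$. This gives $1/k_1\ge1-\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:markov}]
Replace each $q_k$ by its conditional expectation given $(c_m(x_k),c_m(x_{k+1}))$ under $\mu_k\otimes\mu_{k+1}$. As in the previous proof, Lemma \ref{lem:approx} reduces the problem to tables.

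Let $k_n$ be the supremum of $\kappa$ over all tables with $n$ coordinates that satisfy Assumption \ref{as:markov} with the given $B$. This sequence is nondecreasing, since one may append constant covariates. Given the coordinates outside an interval $I$, the coordinates in $I$ again satisfy the assumption, so
\begin{equation}\label{eq:interval}
D_I\le k_{|I|}\sum_{i\in I}D_i .
\end{equation}

\textbf{Step 1 (cutting a link).}
Removing the factor $q_k$ makes the blocks $[1,k]$ and $[k+1,n]$ independent. For the resulting measure, Lemmas \ref{lem:basic}(c) and \ref{lem:sweep} give $D\le D_{[1,k]}+D_{[k+1,n]}$. By Lemma \ref{lem:basic}(b), the original measure satisfies
\begin{equation}\label{eq:cut}
D\le B\big(D_{[1,k]}+D_{[k+1,n]}\big).
\end{equation}
With \eqref{eq:interval} and $k_1=1$, this gives $k_n\le B^{\lceil\log_2n\rceil}$.

\textbf{Step 2 (overlapping blocks).}
Let $m\ge1$ and $L>B$ be integers with $m+L<n$. Given $F$, put
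\[
F_1=\Pi_{[m+1,n]}F,\qquad G_k=\Pi_{[1,k]}F_1\quad(m\le k\le m+L).
\]
Since $G_{k+1}\in\K_{[1,k]}$, \eqref{eq:cone} gives $\|G_{k+1}-G_k\|^2\le D_{[1,k+1]}(F_1)-D_{[1,k]}(F_1)$. These $L$ increments sum to at most $D(F_1)\le D(F)$. Hence some $k\in[m,m+L-1]$ satisfies $\|G_{k+1}-G_k\|^2\le D(F)/L$.

The conditional law of $X_{[1,k]}$ given the other coordinates depends only on $x_{k+1}$. As $F_1\in\K_{[k+2,n]}$, Lemma \ref{lem:basic}(c) shows that $G_k\in\K_{[k+2,n]}$. Also $G_{k+1}\in\K_{[1,k+1]}$. Applying \eqref{eq:cut} to the link between $k+1$ and $k+2$,
\[
D(G_{k+1})\le B\|G_{k+1}-G_k\|^2\le\frac BL\,D(F).
\]
Lemma \ref{lem:sweep} now applies with $\Cc_1=\Cc_1'=\K_{[m+1,n]}$, $\Cc_2=\K_{[1,m+L]}$ and $\Cc_2'=\K_{[1,k+1]}$. It gives
\begin{equation}\label{eq:overlap}
D\le\big(1-\sqrt{B/L}\big)^{-2}\big(D_{[1,m+L]}+D_{[m+1,n]}\big).
\end{equation}

\textbf{Step 3 (recursion).}
Suppose that $n>100B^2$, and take $L=\lfloor\sqrt n/2\rfloor\ge4B$. Use \eqref{eq:overlap} with $m=\lceil n/3\rceil+rL$ for $r=0,\dots,L-1$. All the blocks have length at most $2n/3$, and the $L$ overlaps $[m+1,m+L]$ are disjoint. Averaging over $r$ and using \eqref{eq:interval},
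\[
k_n\le\big(1-\sqrt{B/L}\big)^{-2}\Big(1+\frac1L\Big)k_{\lfloor2n/3\rfloor}
\le\exp\Big(C\big(B^2/n\big)^{1/4}\Big)k_{\lfloor2n/3\rfloor},
\]
with $C$ absolute. Iterate until the length is at most $100B^2$. The exponents are dominated by a geometric series whose sum is an absolute constant. Step 1 bounds the remaining factor by $B^{1+\log_2(100B^2)}\le B^{8+2\log_2B}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Put $u=f-\Pi f\in\K^\circ$. The set
\[
T=\Big\{\sum_iu_i:\ u_i\in\K_i^\circ,\ \sum_i\|u_i\|^2\le\kappa\|u\|^2\Big\}
\]
is convex and weakly compact. By \eqref{eq:cone} and \eqref{eq:main}, every $F$ satisfies
\[
\max_{w\in T}\ip Fw=\|u\|\Big(\kappa\sum_iD_i(F)\Big)^{1/2}\ge\|u\|\,D(F)^{1/2}\ge\ip Fu .
\]
Hence $u\in T$ by the Hahn--Banach theorem. The numbers $\ip{u_i}{\Pi f}$ are nonpositive and sum to zero, so they all vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:algo}]
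(a) By \eqref{eq:cone}, $\|f_k-g\|$ is nonincreasing in $k$ for every $g\in\K$, and $D(\Pi_iF)\le D(F)-D_i(F)$ for every $F$. Averaging over $i$ and using \eqref{eq:main} gives $\E D(f_k)\le(1-1/(\kappa d))^kD(f)$. The nonincreasing sequence $D(f_k)$ thus tends to zero almost surely. Taking $g=\Pi f_k$ shows that $\|f_l-f_k\|\le2D(f_k)^{1/2}$ for $l\ge k$. All the claims follow.

(b) Put $g^*=\Pi f$ and take the $u_i$ from Proposition \ref{prop:dual}. At every step, the current iterate is $g=f-\sum_iy_i$ with $y_i\in\K_i^\circ$. Define
\[
\Gamma=\|g\|^2-\|g^*\|^2,\qquad\Phi=\Gamma+\sum_i\|y_i-u_i\|^2 .
\]
Since $\ip{g^*}{g-g^*}=-\sum_i\ip{g^*}{y_i}\ge0$, we have $\Gamma\ge\|g-g^*\|^2$. Initially $\Gamma_0=D(f)$, so $\Phi_0\le(\kappa+1)D(f)$.

Updating coordinate $i$ replaces $y_i$ by the projection $y_i+e$ of $g+y_i$ onto $\K_i^\circ$, and replaces $g$ by $g-e$. This does not increase $\Gamma$, and the projection satisfies $\ip{g-e}{u_i-y_i-e}\le0$. The change in $\Phi$ is therefore
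\[
-2\ip ge+2\ip e{y_i+e-u_i}\le2\ip g{y_i-u_i}.
\]
Its average over $i$ is at most $\frac2d\ip g{g^*-g}\le-\Gamma/d$. Summing over $k$ steps, and using that $\Gamma$ is nonincreasing and $\Gamma\le\Phi$, we get $(1+k/d)\,\E\Gamma_k\le\Phi_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:L1}]
(a) We may assume $0\le f\le1$. For a Borel set $U$, the function $p=\Pi\one_U$ takes values in $[0,1]$ by Lemma \ref{lem:basic}(a). It satisfies $\E p=\mu(U)$ and $\E[p\one_U]=\E p^2$. Hence
\[
\E|\one_U-p|=2\big(\mu(U)-\E p^2\big)=2D(\one_U).
\]
Put $g=\int_0^1\Pi\one_{\{f>t\}}\,dt\in\K$. For any bounded Borel functions $g_i$ that are nondecreasing in $x_i$,
\[
\E|f-g|\le2\kappa(\mu)\sum_i\int_0^1\big\|\one_{\{f>t\}}-\one_{\{g_i>t\}}\big\|^2dt\le2\kappa(\mu)\sum_i\E|f-g_i| .
\]

(b) The quadratic form $z^\top\Omega z-z_i^2/\sigma_i^2$ is convex. Conditioning on $X_{-i}$ fixes some latent coordinates and restricts the others to half-lines. Marginals of log-concave functions are log-concave \cite{Prekopa}. So the conditional density of $Z_i$ is $e^{-U}$, with $U(t)-t^2/(2\sigma_i^2)$ convex.

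Let $F$ be the corresponding distribution function. At any $t$, $U$ has a subgradient that is either nonnegative or nonpositive. On one of the two sides of $t$ we thus have $U(t')\ge U(t)+(t'-t)^2/(2\sigma_i^2)$. Integrating over that side gives
\[
\min\{F(t),1-F(t)\}\le\sigma_i\sqrt{\pi/2}\;e^{-U(t)} .
\]
Let $m(x_{-i})$ be the smallest conditional median of $X_i$. The function
\[
g_i(x)=f(x)+\int_{m(x_{-i})}^{x_i}(\partial_if)_-(t,x_{-i})\,dt
\]
is nondecreasing in $x_i$. The conditional probability that $t$ lies between the median and $X_i$ is at most $\min\{F(t),1-F(t)\}$ for almost every $t$. It vanishes for $t<0$ if $X_i$ is censored. By Fubini's theorem, and after clipping $g_i$ to the range of $f$,
\[
\Delta_i(f)\le\sigma_i\sqrt{\pi/2}\;\E\big[(\partial_if(\bX))_-\big].
\]
We conclude with (a) and Theorem \ref{th:latent}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weibull}]
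Put $w=\log(t_1/t_0)$, and set $\tilde\ell_t=\Pi\ell_t$ for $t\in\{t_0,t_1\}$. Constraints \eqref{eq:constraints} are equivalent to
\[
\ell_{t_0}\le0,\qquad\ell_{t_0}+w\beta_{\min}\le\ell_{t_1}\le\ell_{t_0}+w\beta_{\max}.
\]
By Lemma \ref{lem:basic}(a), the projections satisfy the same inequalities. Hence
\[
\tilde\beta=(\tilde\ell_{t_1}-\tilde\ell_{t_0})/w,\qquad\tilde\eta=t_0\exp(-\tilde\ell_{t_0}/\tilde\beta)
\]
define a Weibull model that satisfies \eqref{eq:constraints} and has these log cumulative hazards at $t_0$ and $t_1$.

For $t\in[t_0,t_1]$, put $\alpha=\log(t/t_0)/w\in[0,1]$. Then $\ell_t=(1-\alpha)\ell_{t_0}+\alpha\ell_{t_1}$, and likewise for $\tilde\ell_t$. Thus $\tilde\ell_t\in\K$ and $\|\tilde\ell_t-\ell_t\|^2\le\max\{D(\ell_{t_0}),D(\ell_{t_1})\}$. The map $\ell\mapsto\exp(-e^\ell)$ is $e^{-1}$-Lipschitz, so \eqref{eq:main} gives the first bound. The second one is \eqref{eq:cone}.
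\end{proof}

\end{document}
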